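\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pw}[2]{\lfloor #1\rceil^{#2}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}

\title{On the number of nonlinear evaluations needed for fixed-time consensus over static networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual finite-time and fixed-time consensus protocols for $n$ first-order agents evaluate a scalar nonlinearity once per edge or once per node. We ask how few evaluations suffice for a continuous time-invariant protocol on a static network known to the designer. If each agent applies a sign-preserving function to its consensus error, on a connected undirected graph with positive weights, the answer is $n-1$. On the complete graph with signed, possibly asymmetric weights, $2\lceil\sqrt{n-1}\rceil-1$ piecewise power functions suffice. Our main result removes the dependence on $n$. On every connected undirected graph, for almost all positive weights, one agent that measures its own consensus error and stores five auxiliary states can enforce fixed-time consensus while all the others run the standard linear protocol. It needs at most 160 evaluations, if nested evaluations of arbitrary continuous functions are allowed. To obtain this we prove that every controllable and observable single-input single-output linear system, of any order, is globally fixed-time stabilized by a continuous time-invariant output feedback of order five. These last results are existence theorems, with no bound on the complexity of the functions involved.
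\end{abstract}

\noindent\textbf{Keywords:} Finite-time consensus, fixed-time consensus, multi-agent systems, nonlinear evaluations, low-order output feedback

\section{Introduction}

In the consensus problem, a group of agents must agree on a common value using only information from their neighbors. For first-order agents on a connected graph, the standard linear protocol does this asymptotically \citep{Olfati2007}. Nonlinear protocols reach exact agreement in finite time \citep{Cortes2006,Wang2010}, or in fixed time, that is, before a deadline that does not depend on the initial state \citep{Parsegov2013,Zuo2014,Aldana2019}. Linear schemes can also terminate exactly, but they rely on discrete time or on scheduled weights \citep{Sundaram2007,Hendrickx2014}.

\citet{Gomez2020} compare nonlinear protocols by the number of times they evaluate a scalar nonlinear function. A protocol that transforms each neighbor's error pays once per neighbor. A protocol that transforms the sum of the errors pays once per node, and they recommend it for this reason when computing resources are scarce. The second count is still proportional to the size of the network. At least one evaluation is necessary, because a linear time-invariant flow is invertible. It is natural to ask where the true requirement lies between $1$ and $n$.

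The closest result we know suggests that it lies near $n$. \citet{Wei2017} study networks in which some agents use signum laws and the others use continuous laws, and find that the number of the latter is decisive for finite-time convergence. Output feedback theory points the same way. One agent could regard the rest of the network as a linear plant, but observer-based fixed-time designs use a number of states and of nonlinearities that grows with the order of the plant \citep{Andrieu2008,Lopez2018}. There are other routes to exact convergence by output feedback. They use an external clock \citep{Chammas1979,Kabamba1987,Coron1994}, or delays together with time-varying gains \citep{Zhang2026}, so their closed loops are not autonomous differential equations.

\subsection{Paper contribution}

We consider continuous time-invariant protocols designed for a given static network. The answer depends on the freedom allowed to the designer.

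For protocols with one sign-preserving function per node, on a connected undirected graph with positive weights, $n-1$ agents must be nonlinear (Theorem~\ref{th:positive}). This is a counterpart of the result of \citet{Wei2017} for continuous laws, and it serves as our baseline. On the complete graph with arbitrary real weights, about $2\sqrt n$ nonlinear agents suffice, each evaluating one piecewise power (Theorem~\ref{th:sqrt}).

The main contribution is a bound independent of $n$. Theorem~\ref{th:five} shows that every controllable and observable single-input single-output linear plant has a continuous time-invariant fixed-time stabilizer of order five. The controller states are stabilized as well. We know of no earlier bound on the order of such a controller that is independent of the plant, even for asymptotic stability. Theorem~\ref{th:one} then characterizes the undirected networks in which one agent can impose fixed-time consensus on agents running the standard protocol. The condition holds on every connected graph for almost all positive weights, and 160 nested evaluations suffice. On a suitable digraph of bounded in-degree, five nonlinear agents suffice with no auxiliary states (Corollary~\ref{cor:memoryless}).

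Section~\ref{sec:prelim} fixes the notation and the cost model. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:bench} compares the counts, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We write $\pw{s}{p}=|s|^p\sign(s)$ and use $C$ for positive constants that may change from line to line. We often use the \emph{level-set property}: the derivative of an absolutely continuous function vanishes almost everywhere (a.e.) on each of its level sets.

\subsection{Graph Theory}

The agents are the vertices $1,\dots,n$ of a graph, $n\ge2$, and $a_{ij}$ is the weight that agent $i$ gives to its neighbor $j$. Unless stated otherwise the graph is undirected and connected, with $a_{ij}=a_{ji}>0$ on edges and $a_{ij}=0$ elsewhere. Its Laplacian $\Q$ is then positive semidefinite, its kernel is spanned by $\one=(1,\dots,1)^T$, and its proper principal submatrices are positive definite. The \emph{consensus error} of agent $i$ is
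\[
e_i=\sum_j a_{ij}(x_j-x_i),\qquad\text{so that}\qquad e=-\Q x .
\]

\subsection{Finite-time and Fixed-time Stability}

All vector fields are continuous. Uniqueness of solutions is not assumed, and stability statements concern every solution.

\begin{definition}\label{def:stab}
The origin is \emph{finite-time stable} if it is Lyapunov stable, every solution reaches it in finite time, and this settling time tends to zero uniformly as the initial state tends to the origin. It is \emph{fixed-time stable} if, moreover, the settling times of all solutions have a common bound.
\end{definition}

These are the global notions of \citet{Bhat2000} and \citet{Polyakov2012}, with continuity of the settling time at the origin included. The basic example is $\dot s=-\phi(s)$, whose settling time is $T(s)$, where
\begin{equation}\label{eq:phi}
\phi(s)=\pw{s}{1/2}+\pw{s}{3/2},\qquad T(s)=2\arctan\sqrt{|s|}\le\min\{\pi,2\sqrt{|s|}\}.
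\end{equation}

The next lemma turns a Hurwitz matrix into a fixed-time stable field. It combines the perturbation of exponents of \citet{Bhat2005} with the implicit Lyapunov function of \citet{Polyakov2015}. Given an integer $d\ge1$ and $0<\kappa<1/d$, let $\lambda(v)=\max\{v^\kappa,v^{-\kappa}\}$ for $v>0$. For $0\le i,j\le d$ let
\[
\theta_{i,j}(s)=
\begin{cases}
\pw{s}{(1-j\kappa)/(1-i\kappa)},&|s|\le1,\\
\pw{s}{(1+j\kappa)/(1+i\kappa)},&|s|\ge1 .
\end{cases}
\]
Thus $\theta_{i,j}(v\lambda(v)^i)=v\lambda(v)^j$, and $\theta_{j,j}$ is the identity.

\begin{lemma}\label{lem:graded}
Let $H\in\R^{d\times d}$ be Hurwitz, let $\rho_1,\dots,\rho_d\in\{0,\dots,d-1\}$, and define $G:\R^d\to\R^d$ by
\[
G_j(X)=\sum_{i=0}^{d-1}\theta_{i,\rho_j+1}\Big(\sum_{l:\,\rho_l=i}H_{jl}X_l\Big).
\]
For every sufficiently small $\kappa$ there are $\alpha,C_0>0$ and a continuous, positive definite, proper function $V$ such that
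\begin{equation}\label{eq:Vsize}
V\le C_0|X|,\qquad |X_j|\le C_0V\lambda(V)^{\rho_j}\qquad(X\neq0),
\end{equation}
and, a.e.\ along every absolutely continuous curve that avoids the origin,
\begin{equation}\label{eq:Vdot}
\frac{d}{dt}\log_2V\le-\alpha\lambda(V)+C_0\frac{|\dot X-G(X)|}{V}.
\end{equation}
In particular, the origin of $\dot X=G(X)$ is fixed-time stable.
\end{lemma}

\begin{proof}
Take $P>0$ with $PH+H^TP<0$. Put $R=\diag(\rho_j)$ and $D(v)=\diag(v\lambda(v)^{\rho_j})$. For small $\kappa$ we have $Y^TP(I\pm\kappa R)Y\in[\frac12,2]$ on the ellipsoid $Y^TPY=1$. Hence, for $X\ne0$, the $P$-norm of $D(v)^{-1}X$ decreases strictly from $\infty$ to $0$ as $v$ increases. Let $V(X)$ be the value of $v$ for which $Y=D(v)^{-1}X$ lies on the ellipsoid, and let $V(0)=0$. This gives \eqref{eq:Vsize}. By the implicit function theorem, $V$ is obtained outside the origin by gluing two smooth functions along $\{V=1\}$. Differentiating $Y^TPY=1$ gives
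\begin{equation}\label{eq:implicit}
\frac{\dot V}{V}=\frac{Y^TPD(V)^{-1}\dot X}{Y^TP(I\pm\kappa R)Y},
\end{equation}
with the sign of $V-1$. At almost every time with $V=1$, both sides vanish by the level-set property.

The $j$th entry of $\lambda(v)^{-1}D(v)^{-1}G(D(v)Y)$ is
\[
\sum_i\frac{\theta_{i,\rho_j+1}(w_is_i)}{\theta_{i,\rho_j+1}(w_i)},\qquad w_i=v\lambda(v)^i,\quad s_i=\sum_{l:\,\rho_l=i}H_{jl}Y_l .
\]
Each quotient equals $\pw{s_i}{p}$ for some $p$ between the two exponents of $\theta_{i,\rho_j+1}$. As $\kappa\to0$, this vector therefore tends to $HY$, uniformly in $v>0$ and in $Y$ on the ellipsoid. So for small $\kappa$, $Y^TPD(V)^{-1}G(X)$ is at most a negative constant times $\lambda(V)$. Since $\|D(V)^{-1}\|\le1/V$, \eqref{eq:implicit} gives \eqref{eq:Vdot}. The last claim follows from $\int_0^\infty dv/(v\lambda(v))<\infty$.
\end{proof}

\subsection{On the cost of finite-time and fixed-time consensus}

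The agents obey $\dot x_i=u_i$. A \emph{protocol} gives $u_i$, and the derivatives of any auxiliary states of agent $i$, as continuous time-invariant functions of those states and of the differences $x_j-x_i$ to its neighbors. It achieves finite-time (fixed-time) consensus if the origin of the system formed by the differences \emph{and all auxiliary states} is finite-time (fixed-time) stable. In particular, an agent may not keep a clock running forever.

\begin{definition}
A map is \emph{computed with $m$ evaluations} if it is obtained from its arguments by affine operations and $m$ applications, possibly nested, of continuous functions $\R\to\R$. The cost of a protocol is the sum of the costs of its agents.
\end{definition}

A product costs at most two evaluations, since $4st=(s+t)^2-(s-t)^2$. The definition extends the count of \citet{Gomez2020}, in which any continuous $f$ costs one evaluation. Their two families are
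\begin{align}
u_i&=\sum_ja_{ij}f(x_j-x_i),\label{eq:edge}\\
u_i&=f_i(e_i),\label{eq:node}
\end{align}
where we allow the function in \eqref{eq:node} to depend on the agent. The \emph{standard protocol} is $u_i=e_i$, and it costs nothing.

We use the superposition theorem of \citet{Kolmogorov1957}: for each $k\ge2$ there are continuous functions $\varphi_{il}$ on $[0,1]$ such that every continuous function on $[0,1]^k$ can be written as $\sum_{i=1}^{2k+1}\Phi_i\big(\sum_{l=1}^k\varphi_{il}(t_l)\big)$ with continuous $\Phi_i$. For a feedback of $n$ variables this gives a count of order $n^2$, so it helps only once the number of variables has been bounded.

\begin{lemma}\label{lem:count}
Every continuous $F:\R^6\to\R^p$ is computed with at most $85+15p$ evaluations.
\end{lemma}

\begin{proof}
Choose a continuous $R>0$ such that $F(w)/R(|w|^2)\to0$ as $|w|\to\infty$. In the variables $t_l=\frac12+\frac1\pi\arctan w_l$, this quotient extends continuously to $[0,1]^6$. The inner functions, composed with this substitution, cost $13\cdot6=78$ evaluations, and $R(|w|^2)$ costs $7$. Each output needs $13$ outer functions and one product.
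\end{proof}

\section{Main Result}\label{sec:main}

We first study protocols of the form \eqref{eq:node}, with positive and then with signed weights. We then construct the controller of order five and apply it to networks.

\subsection{Consensus with positive weights}

\begin{theorem}\label{th:positive}
Consider \eqref{eq:node} on a connected undirected graph with positive weights, where each $f_i$ is continuous and $sf_i(s)>0$ for $s\ne0$.
\begin{enumerate}
\item If at least two of the $f_i$ are linear, finite-time consensus in the sense of Definition~\ref{def:stab} fails. If, in addition, every nonlinear $f_i$ satisfies $f_i(s)/s\to\infty$ as $s\to0$, then some solutions never reach consensus.
\item If $f_1=\dots=f_{n-1}=\phi$ and $f_n$ is linear, fixed-time consensus is achieved.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $E=x^T\Q x$ satisfies $\dot E=-2\sum_ie_if_i(e_i)\le0$. Since $\sum_ie_i=0$, we have $\max_{i<n}|e_i|\ge\sqrt E/C$. In case 2 this gives $\dot E\le-(E^{3/4}+E^{5/4})/C$, which proves that statement.

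In case 1, let $L$ be the set of linear agents and $S$ its complement. Let $w$ collect the differences between the states in $L$ and one fixed state in $L$. As $\Q_{SS}$ is invertible, $(w,e_S)$ are linear coordinates on $\R^n/\R\one$. Put $\varrho=(e_S^T\Q_{SS}^{-1}e_S)^{1/2}$, with $\varrho=0$ if $S$ is empty. From $\dot e=-\Q\dot x$,
\[
\varrho\dot\varrho=-\sum_{i\in S}e_if_i(e_i)-e_S^T\Q_{SS}^{-1}\Q_{SL}\dot x_L .
\]
Since $\dot x_L$ is linear in $(w,e_S)$, both $|\dot w|$ and $\dot\varrho$ are at most $C(|w|+\varrho)$ a.e., for a constant $C$ that we now fix. Start from $e_S=0$ and $w=w_0\ne0$. Gronwall's inequality gives
\[
|w(t)-w_0|\le\tfrac12|w_0|(\exp(2Ct)-1).
\]
So consensus is not reached before time $(\ln3)/(2C)$, however small $w_0$ is.

Under the additional assumption, take $w_0$ so small that $\sum_{i\in S}e_if_i(e_i)\ge4C\varrho^2$ for all time. This is possible because $E$ does not increase. Then $\frac{d}{dt}(\varrho-|w|)\le-2C(\varrho-|w|)$. Hence $\varrho\le|w|$ for all time, and $|w(t)|\ge|w_0|\exp(-2Ct)$.
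\end{proof}

\subsection{Consensus with signed weights}

With real weights, most agents can be linear. The construction splits a polynomial into blocks of length about $\sqrt n$, as in the evaluation scheme of \citet{Paterson1973}.

\begin{theorem}\label{th:sqrt}
On the complete graph there are real, not necessarily symmetric weights and a protocol \eqref{eq:node} that achieves fixed-time consensus, in which all but at most $2\lceil\sqrt{n-1}\rceil-1$ of the $f_i$ are the identity. The remaining $f_i$ are piecewise powers $\theta_{0,j}$.
\end{theorem}

\begin{proof}
Let $d=n-1$ and $m=\lceil\sqrt d\rceil$. Give agent $n$ zero weights, so that $\dot x_n=0$, and put $X_j=x_j-x_n$. Every linear form in $X$ is the consensus error of any chosen agent for suitable real weights.

Let $J$ consist of $d$ and the positive multiples of $m$ below $d$. There are polynomials $p_j(s)=\sum_{l=1}^mp_{jl}s^{l-1}$, $j\in J$, such that
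\[
(s+1)^d=s^d+\sum_{j\in J}s^{d-j}p_j(s).
\]
With $X_{d+1}=0$, define $(HX)_j=X_{j+1}$ for $j\notin J$, and $(HX)_j=X_{j+1}-\sum_{l\le m}p_{jl}X_l$ for $j\in J$. If $HX=sX$ with $X\neq0$, then $X_l=s^{l-1}X_1$ for $l\le m$. Continuing the recursion gives $X_1\ne0$ and $0=X_{d+1}=(s+1)^dX_1$. So $H$ is Hurwitz.

Let $S=\{1,\dots,m-1\}\cup J$, so that $|S|\le2m-1$. Put $\rho_1=0$, $\rho_{j+1}=0$ for $j\in S$, and $\rho_{j+1}=\rho_j+1$ for $j\notin S$. A row $j\in S$ of $H$ involves only variables $X_l$ with $\rho_l=0$. The field of Lemma~\ref{lem:graded} is therefore $G_j=\theta_{0,\rho_j+1}((HX)_j)$ for $j\in S$, and $G_j=(HX)_j$ otherwise. Choose the weights so that $e_j=(HX)_j$.
\end{proof}

\begin{example}
For $n=5$ and small $\kappa$, the construction uses three evaluations. With $X_j=x_j-x_5$, it reads
\begin{gather*}
u_1=\theta_{0,1}(X_2),\qquad u_2=\theta_{0,1}(X_3-6X_1-4X_2),\\
u_3=X_4,\qquad u_4=\theta_{0,2}(-X_1-4X_2),\qquad u_5=0 .
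\end{gather*}
\end{example}

\begin{remark}
This method cannot give a bounded count. It couples $r$ chains of integrators, of lengths $d_1,\dots,d_r$, through their outputs, with one evaluation per chain. The characteristic polynomial of $H$ is then $\det(\diag(s^{d_i})-K)$ for an $r\times r$ matrix $K$, and has at most $2^r$ nonzero coefficients. A Hurwitz polynomial of degree $n-1$ has $n$ of them, so $r\ge\log_2n$.
\end{remark}

\subsection{Fixed-time output feedback of order five}

Throughout this subsection the plant
\begin{equation}\label{eq:plant}
\dot\eta=A\eta+bu,\qquad y=a^T\eta,\qquad\eta\in\R^N,\quad u,y\in\R,
\end{equation}
is controllable and observable. We make $u$ a controller state, with $\dot u=\nu$, so the controller knows $z=(y,u)$.

With an external clock, one register could read the state coordinates from $z$ one at a time and act on each in turn, in the spirit of the periodic controllers cited in the introduction. The difficulty is that a clock which is itself stabilized must stop somewhere. We use two clocks, driven by
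\[
\zeta_1=y^2+u^2,\qquad\zeta_2=y^2+2u^2 .
\]
Lemma~\ref{lem:blind} shows that $z$ is rarely small relative to the state. Lemma~\ref{lem:stall} shows that the two clocks rarely fail together. Lemma~\ref{lem:decay} deduces that the controller reproduces the decay given by a state feedback.

\paragraph{The state feedback.}
Let $d=N+1$. The plant with state $(\eta,u)$ and input $\nu$ is controllable. So there are linear coordinates $X\in\R^d$ in which
\begin{equation}\label{eq:ext}
\dot X_j=X_{j+1}\quad(1\le j<d),\qquad\dot X_d=X_0+\nu ,
\end{equation}
where $X_0$ denotes a linear form in $X$. Apply Lemma~\ref{lem:graded} to the companion matrix of $(s+1)^d$, with $\rho_j=j-1$ and with $\kappa$ so small that also $3^Nd\kappa<1$. The numbers $\alpha$ and $\kappa$ depend only on $N$. We have $G_j=X_{j+1}$ for $j<d$. Thus, along \eqref{eq:ext},
\[
|\dot X-G(X)|=|\nu-g(X)|,\qquad g(X):=G_d(X)-X_0=\sum_{j=0}^dg_j(X_j),
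\]
where $g_0(s)=-s$ and $g_j=-\binom{d}{j-1}\theta_{j-1,d}$ for $j\ge1$.

By controllability, $\mathcal L=\{A\eta+bu=0\}$ is a line. The odd function $g$ has no zero on $\mathcal L\setminus\{0\}$, since such a zero would be an equilibrium of $G$. By observability, $z\ne0$ on $\mathcal L\setminus\{0\}$. Hence there is a linear form $\bar g(z)$ with
\begin{equation}\label{eq:sign}
g(X)\,\bar g(z)>0\quad\text{on }\mathcal L\setminus\{0\}.
\end{equation}

For $k\in\mathbb Z$ define the shells $\Sigma_k=\{2^{k-1}\le V\le2^{k+1}\}$ and $\Sigma_k'=\{2^{k-2}\le V\le2^{k+2}\}$, and the numbers
\begin{gather*}
m_k=\max_{V\le2^{k+2}}\Big(|X|+|z|+|\bar g(z)|+\sum_{j=0}^d|g_j(X_j)|\Big),\qquad M_k=6(d+1)m_k,\\
\tau_k=\frac4\alpha\,2^{\kappa(2-|k|)},\qquad\gamma_k=\frac{2^k}{64\,C_0M_k}.
\end{gather*}
Then $\alpha\lambda(V)\ge4/\tau_k$ on $\Sigma_k'$, and $\sum_k\tau_k<\infty$. By \eqref{eq:Vsize},
\begin{equation}\label{eq:mk}
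2^k/C\le m_k\le C\,2^{k+d\kappa|k|}.
\end{equation}
In particular, the nondecreasing sequence $m_k$ tends to zero as $k\to-\infty$.

\begin{lemma}\label{lem:blind}
There are numbers $\omega_k>0$, with $\omega_k\to\infty$ as $k\to+\infty$, having the following property. If a solution of \eqref{eq:ext} with $|\nu|\le M_k$ stays in $\Sigma_k'$ on an interval of length at most $\tau_k$, then it spends time at most $\gamma_k$ in $\{|z|\le3\omega_k\}$ during that interval.
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $k$ or $\delta$. Divide the solution by $M_k$, so that $|X|,|\nu|\le1$. The functions $y_j=a^TA^j\eta$ satisfy
\begin{equation}\label{eq:yj}
\dot y_j=y_{j+1}+a^TA^jb\,u ,
\end{equation}
and $|\ddot y_j|\le C$ for $j<N$. Let $0<\delta\le1$ and $\delta_j=\delta^{3^{N-j}}$. We claim that, outside a set of times of measure $C\delta$, the inequality $|z|\le\delta_0$ implies $|y_j|\le C\delta_j$ for $0\le j<N$.

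This is clear for $j=0$. To pass from $j$ to $j+1$, cut the interval into at most $C/\delta_{j+1}$ pieces on which $\dot y_j$ varies by at most $\delta_{j+1}/2$. If $|\dot y_j|\ge\delta_{j+1}$ somewhere on a piece, then $y_j$ is monotone there with speed at least $\delta_{j+1}/2$. So $|y_j|\le C\delta_j$ holds on that piece for a time at most $C\delta_j/\delta_{j+1}=C\delta_{j+1}^2$. Discard these times, whose total measure is at most $C\delta$. At the remaining times with $|z|\le\delta_0$ we have $|\dot y_j|<\delta_{j+1}$, and \eqref{eq:yj} proves the claim.

Return to the original scale and use observability. Outside a set of measure $C\delta$, the inequality $|z|\le M_k\delta^{3^N}$ implies $|X|\le CM_k\delta$. Take $\delta$ to be a small fixed multiple of $2^k/M_k$. Then $\delta\le1$, the exceptional set has measure at most $\gamma_k$, and the last bound on $|X|$ is impossible in $\Sigma_k'$ by \eqref{eq:Vsize}. So $3\omega_k=M_k\delta^{3^N}$ has the stated property. By \eqref{eq:mk}, $\omega_k\ge2^{k-3^Nd\kappa|k|}/C$, which tends to infinity with $k$.
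\end{proof}

\paragraph{The clocks.}
Let $\Omega=\{(\zeta,c):\zeta>0,\ c\ne\zeta\}$. A \emph{cell} is a maximal closed dyadic square in $\Omega$ on which each of $\zeta$ and $|\phi(\zeta-c)|$ varies by a factor of at most two. The cells have disjoint interiors and form a locally finite cover of $\Omega$. Let $U$ be the union of their interiors. The clocks will run at an exactly known speed on compact parts of $U$. For a function $r$ on an interval, put $\|r\|_*=\sup_J|\int_Jr|$, where $J$ ranges over the subintervals.

\begin{lemma}\label{lem:stall}
For every $k$ there are $\epsilon_k>0$ and a compact set $K_k\subset U\cap\{\omega_k^2\le\zeta\le2m_k^2\}$ with the following property. On an interval of length at most $\tau_k$, let $X$ be a solution of \eqref{eq:ext} in $\Sigma_k$ with input $\nu=\bar\nu+r$, and let $c_1,c_2$ be absolutely continuous. Suppose that
\begin{enumerate}
\item[(a)] $|\bar\nu|\le M_k$, and $\bar\nu$ lies between $g(X)$ and $\bar g(z)$ whenever $|z|\ge\omega_k$;
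\item[(b)] $\dot c_i$ lies between $\phi(\zeta_i-c_i)$ and $2\phi(\zeta_i-c_i)$, for $i=1,2$;
\item[(c)] $\|r\|_*\le\epsilon_k$.
\end{enumerate}
Then the set $E$ of times at which $|z|\ge2\omega_k$ and neither $(\zeta_1,c_1)$ nor $(\zeta_2,c_2)$ lies in $K_k$ has measure at most $\gamma_k$.
\end{lemma}

\begin{proof}
Let $K^p$ consist of the points of the strip $\omega_k^2\le\zeta\le2m_k^2$ that have $|c|\le p$ and distance at least $1/p$ from the complement of $U$. Suppose that the choice $(1/p,K^p)$ fails for every positive integer $p$. We obtain curves on intervals $[0,t_p]$ whose sets $E^p$ have measure greater than $\gamma_k$. We may assume that $t_p\to t_*$.

Each $X^p$ is within $1/p$ of a curve with a fixed Lipschitz constant. When $|c_i^p|-2m_k^2$ is positive, it decreases at least as fast as a solution of $\dot s=-\phi(s)$. Since $\int_1^\infty ds/\phi(s)<\infty$, the $c_i^p$ are uniformly bounded, and hence uniformly Lipschitz, away from $t=0$. So a subsequence of $(X^p,c_1^p,c_2^p)$ converges locally uniformly on $(0,t_*)$ to a locally Lipschitz curve. Pass to the limit in the integrated equations and inequalities. The limit satisfies \eqref{eq:plant} and (b), and
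\begin{equation}\label{eq:between}
\dot u\text{ lies between }g(X)\text{ and }\bar g(z)\quad\text{a.e.\ on }\{|z|>\omega_k\}.
\end{equation}
The set $E_*$ of times in $(0,t_*)$ that belong to infinitely many $E^p$ has measure at least $\gamma_k$. At these times the limit satisfies $|z|\ge2\omega_k$ and $(\zeta_i,c_i)\notin U$ for both $i$.

The complement of $U$ in $\{\zeta>0\}$ consists of the diagonal $c=\zeta$ and countably many sides of cells. We apply the level-set property to each part. On the diagonal, $\dot\zeta_i=\dot c_i=0$ a.e., by (b). On a side with $\zeta$ constant, $\dot\zeta_i=0$ a.e. A side with $c$ constant is occupied for a null set of times, because $\dot c_i\ne0$ there. Hence $\dot\zeta_1=\dot\zeta_2=0$ a.e.\ on $E_*$. It follows that $y\dot y=u\dot u=0$, and then, by the level-set property again, that $\dot y=\dot u=0$ a.e.\ on $E_*$.

The locally Lipschitz function $w=A\eta+bu$ therefore satisfies $a^Tw=0$ and $\dot w=Aw$ a.e.\ on $E_*$. Repeated use of the level-set property gives $a^TA^jw=0$ a.e.\ on $E_*$ for every $j$. By observability, $w=0$, so $X\in\mathcal L\setminus\{0\}$ a.e.\ on $E_*$. Now \eqref{eq:sign} and \eqref{eq:between} give $\dot u\ne0$ a.e.\ on $E_*$, a contradiction.
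\end{proof}

The lemma remains true if $\epsilon_k$ is decreased. We take it so small that two further properties hold.
\begin{enumerate}
\item[(E1)] Suppose that $X$ solves \eqref{eq:ext} in $\Sigma_k$ for a time at most $\tau_k$, with input $\bar\nu+r$ and $\|r\|_*\le\epsilon_k$. Then the solution with input $\bar\nu$ and the same initial state stays in $\Sigma_k'$, and the two values of $z$ differ by at most $\omega_k$.
\item[(E2)] If $X\in\Sigma_k$ and $|\tilde X-X|\le\epsilon_k$, then $|\log_2V(\tilde X)-\log_2V(X)|\le\frac18$ and $C_02^{2-k}|G(\tilde X)-G(X)|\le1/\tau_k$.
\end{enumerate}
For (E1), integration by parts in the variation of constants formula shows that the two solutions differ by at most $C\|r\|_*$. Property (E2) follows from uniform continuity.

\paragraph{Active cells.}
Call a cell \emph{active} if it meets $K=\bigcup_kK_k$. A strip $s\le\zeta\le s'$ with $s>0$ meets only finitely many $K_k$, because $\omega_k\to\infty$ as $k\to+\infty$ and $m_k\to0$ as $k\to-\infty$. Since $\zeta$ varies by a factor of at most two on a cell, every such strip meets only finitely many active cells.

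For an active cell $B$, let $[\zeta_B^-,\zeta_B^+]$ be its range of $\zeta$, and let $k(B)$ be the largest $k$ with $\omega_k^2\le\zeta_B^+$. We say that $B$ \emph{serves} $k$ if $k\le k(B)$ and $\zeta_B^-\le2m_k^2$. Each active cell serves finitely many $k$. Since $\inf_{l\ge k}\omega_l>0$, each $k$ is served by a finite number $n_k$ of cells, and $k(B)\to-\infty$ as $\zeta_B^+\to0$.

The set $K\cap B$ is compact and lies in the interior of $B$. Choose smooth functions $\chi_B,\psi_B$ with values in $[0,1]$, supported in that interior, such that $\chi_B=1$ on $K\cap B$ and $\psi_B=1$ near the support of $\chi_B$. Let $v_B$ be the value of $\phi(\zeta-c)$ on $B$ that has the largest modulus.

\paragraph{The program of a cell.}
Each active cell has a slot length $h_B\in(0,1]$, to be chosen in Lemma~\ref{lem:decay}. Divide a period of length $3(d+1)h_B$ into slots of length $h_B$. For each $j=0,\dots,d$ there are, in this order, a \emph{reset} slot, a \emph{reading} slot and an \emph{action} slot. Choose the following continuous periodic functions of a variable $\sigma$.
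\begin{itemize}
\item $\Theta_B(\sigma)\in[0,1]$ equals $1$ on the reading and action slots, and $0$ on the middle half of each reset slot.
\item $\beta_{B,j}(\sigma)\in[0,6(d+1)]$ is supported in the $j$th action slot and has mean value $1$.
\item $W_B(\sigma)\in\R^2$ is supported in the reading slots. Over the $j$th one,
\begin{equation}\label{eq:read}
\int W_B(\sigma)^Tz(\sigma)\,d\sigma=\int\varphi(\sigma)X_j(\sigma)\,d\sigma
\end{equation}
for every solution of \eqref{eq:ext}, where $\varphi$ is a smooth probability density supported inside the slot.
\end{itemize}
The kernel $W_B$ is given by the method of modulating functions \citep{Shinbrot1957}. Indeed, $X_j$ is a linear combination of $u,y_0,\dots,y_{N-1}$. By \eqref{eq:yj}, $\int\varphi y_{l+1}=-\int\dot\varphi y_l-a^TA^lb\int\varphi u$, and repeating this step leaves only integrals of $y_0=y$ and $u$.

The remaining parameters are determined from the slot lengths, in the following order.
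\begin{enumerate}
\item[(P1)] $\Lambda:[0,\infty)\to[1,\infty)$ is continuous, and $\Lambda\ge2\pi/h_B$ on $[\zeta_B^-,\zeta_B^+]$ whenever $k(B)\ge0$. Only finitely many such cells meet a bounded range of $\zeta$.
\item[(P2)] $\bar q_k=\infty$ for $k\ge0$. For $k<0$, we take $0<\bar q_k\le\min\{2^k,\bar q_{k+1}\}$ with $T(\bar q_k)\le h_B/2$ for every $B$ that serves $k$.
\item[(P3)] $0<\delta_B\le\min\{1,\zeta_B^-\}$, and $\delta_B\le\bar q_{k-1}$ for every $k$ with $\zeta_B^-\le2m_k^2$. There is a least such $k$.
\item[(P4)] $\mu_B>0$ satisfies $\mu_B\max|W_B|\,(\zeta_B^+)^{1/2}\le\delta_B/2$.
\end{enumerate}

\paragraph{The controller.}
Its state is $\xi=(u,c_1,q_1,c_2,q_2)$. We call $(c_i,q_i)$ \emph{unit} $i$, and say that it is in a set if $(\zeta_i,c_i)$ is. Fix a continuous $\Pi:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $(-1,1)$. When unit $i$ is in the interior of an active cell $B$, write $\sigma=c_i/v_B$, $\psi=\psi_B(\zeta_i,c_i)$ and $\tilde\psi=\psi\,\Pi(q_i/\delta_B)$, and set
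\begin{equation}\label{eq:unit}
\begin{aligned}
\dot c_i&=(1-\psi)\,\phi(\zeta_i-c_i)+\psi\,v_B,\\
\dot q_i&=\tilde\psi\,\mu_BW_B(\sigma)^Tz-\big(1-\tilde\psi\,\Theta_B(\sigma)\big)\Lambda(\zeta_i)\phi(q_i),\\
\chi_i&=\chi_B(\zeta_i,c_i),\qquad o_i=\sum_{j=0}^d\beta_{B,j}(\sigma)\,\sat_B\big(g_j(q_i/\mu_B)\big).
\end{aligned}
\end{equation}
Here $\sat_B$ clips to $[-m_{k(B)},m_{k(B)}]$, so that $|o_i|\le M_{k(B)}$. Everywhere else set
\begin{equation}\label{eq:default}
\dot c_i=\phi(\zeta_i-c_i),\qquad\dot q_i=-\Lambda(\zeta_i)\phi(q_i),\qquad\chi_i=o_i=0 .
\end{equation}
Finally,
\begin{equation}\label{eq:nu}
\dot u=\nu=\chi_1o_1+(1-\chi_1)\chi_2o_2+(1-\chi_1)(1-\chi_2)\,\bar g(z).
\end{equation}

These equations have the form $\dot\xi=F(y,\xi)$ with $F(0)=0$. The map $F$ is continuous where $z\ne0$, since only finitely many cells are involved locally and the cutoffs vanish near their boundaries. For continuity at $z=0$, let $\zeta_B^+\to0$. Then $|o_i|\le M_{k(B)}\to0$. The formulas for $\dot q_i$ in \eqref{eq:unit} and \eqref{eq:default} differ by at most $\delta_B/2+\Lambda(\zeta_i)\phi(\delta_B)$, which tends to zero. The side of $B$ is at most $\zeta_B^-$, so the difference between the formulas for $\dot c_i$ also tends to zero, uniformly for bounded $c_i$. Thus $F$ is continuous on $\R^6$.

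\begin{lemma}\label{lem:decay}
The slot lengths can be chosen so that the following holds for every $k$. If a closed-loop solution satisfies $X\in\Sigma_k$ and $|q_1|,|q_2|\le\bar q_k$ on $[s,t]$, and $t-s\le\tau_k$, then
\begin{equation}\label{eq:decay}
\log_2V(X(t))-\log_2V(X(s))\le\frac12-\frac{3(t-s)}{\tau_k}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar\nu$ be obtained from \eqref{eq:nu} by replacing $o_i$ with $g(X)$ whenever unit $i$ is in a cell that serves $k$. Put $r=\nu-\bar\nu$.

Suppose that unit $i$ is in an active cell $B$ that does not serve $k$. As $\zeta_i\le2m_k^2$, this means that $k(B)<k$. Hence $|o_i|\le M_k$ and $|z|^2\le\zeta_B^+<\omega_k^2$. This proves condition (a) of Lemma~\ref{lem:stall}. It also shows that
\begin{equation}\label{eq:exact}
\bar\nu=g(X)\quad\text{if }|z|\ge\omega_k\text{ and one of the units is in }K_k .
\end{equation}
Condition (b) follows from the choice of $v_B$. We now arrange (c).

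The function $r$ is a sum of $2n_k$ terms $w\,(o_i-g(X))$, one for each unit $i$ and each cell $B$ that serves $k$. Here $w=\chi_B(\zeta_1,c_1)$ if $i=1$, and $w=(1-\chi_1)\chi_B(\zeta_2,c_2)$ if $i=2$. Fix one such term. The estimates below depend on $k$ and $B$, but are uniform over the solutions and over all slot lengths.

The input $\nu$ is bounded by the largest of $M_k$ and the finitely many $M_{k(B')}$ with $B'$ serving $k$. So $X,\zeta_1,\zeta_2$ have bounded speeds, and by (b) so does a clock while it is in a given cell. While unit 2 is in $B$ we have $\zeta_1\in[\zeta_B^-/2,\zeta_B^+]$, so unit 1 can visit only finitely many active cells. Therefore $w$ is Lipschitz in time, with a uniform constant. Moreover, when $h_B$ is small, $w(t')\ne0$ implies that $\psi_B(\zeta_i,c_i)=1$ at all times of $[s,t]$ within two periods of $t'$. At those times $\dot\sigma=1$ exactly.

Cut any subinterval of $[s,t]$ into consecutive pieces one period long. The first piece and the final remainder contribute $O(h_B)$ to the integral of our term. Consider any other piece on which $w$ is not identically zero, and let $t_0$ be its starting time. We have $\psi_B=1$ on this piece and the preceding one. So each action slot that meets the piece is preceded by its complete reset and reading slots.

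In the middle half of the reset slot, $\dot q_i=-\Lambda\phi(q_i)$. This brings $q_i$ to zero, by (P1) if $k\ge0$ and by (P2) if $k<0$, and $q_i$ stays zero until that slot ends. In the reading slot, (P4) keeps $|q_i|\le\delta_B/2$, so $\dot q_i=\mu_BW_B^Tz$. In the action slot $q_i$ is constant. By \eqref{eq:read} and the mean value theorem, during the $j$th action slot $q_i/\mu_B$ is a value that $X_j$ took in the reading slot. The saturation is inactive, because $k\le k(B)$. Consequently, on the piece,
\[
o_i=\sum_{j=0}^d\beta_{B,j}(\sigma)\,g_j(X_j(t_0))+o(1),\qquad g(X)=g(X(t_0))+o(1),\qquad w=w(t_0)+o(1)
\]
as $h_B\to0$. Each $\beta_{B,j}$ has mean value $1$, so the piece contributes $o(h_B)$. There are $O(1/h_B)$ pieces. Hence the $\|\cdot\|_*$-norm of the term tends to zero with $h_B$.

Since $B$ serves only finitely many $k$, we can fix $h_B$ so that this norm is at most $\epsilon_k/(2n_k)$ for all of them and for both units. By uniformity, this choice does not depend on the other slot lengths. Condition (c) now holds for every $k$.

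By (E1) and Lemma~\ref{lem:blind}, the inequality $|z|\le2\omega_k$ holds for a time at most $\gamma_k$. By Lemma~\ref{lem:stall} and \eqref{eq:exact}, we therefore have $\bar\nu=g(X)$ outside a set of measure $2\gamma_k$. Thus $\int_s^t|\bar\nu-g(X)|\le4M_k\gamma_k$.

Let $\tilde X(t')=X(t')-(0,\dots,0,\int_s^{t'}r)$. By (E2), $\tilde X$ stays in $\Sigma_k'$, and \eqref{eq:Vdot} gives
\[
\frac{d}{dt'}\log_2V(\tilde X)\le-\frac4{\tau_k}+\frac1{\tau_k}+C_02^{2-k}|\bar\nu-g(X)| .
\]
The last term has integral at most $\frac14$, by the definition of $\gamma_k$. Replacing $\tilde X$ by $X$ at the two endpoints costs at most another $\frac14$, by (E2).
\end{proof}

\begin{theorem}\label{th:five}
Let the single-input single-output plant \eqref{eq:plant} be controllable and observable, and let $T_{\max}>0$. There is a continuous map $F:\R^6\to\R^5$ such that, with the controller
\[
\dot\xi=F(y,\xi),\qquad u=\xi_1,
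\]
the origin of $\R^{N+5}$ is fixed-time stable, and all settling times are at most $T_{\max}$.
\end{theorem}

\begin{proof}
Use \eqref{eq:unit}--\eqref{eq:nu}, with the slot lengths of Lemma~\ref{lem:decay}. Let
\[
\mathcal D_k=\{V\le2^k,\ |q_1|\le\bar q_k,\ |q_2|\le\bar q_k\},
\]
with no restriction on the clocks. These sets are neighborhoods of the origin, and they cover the state space. Consider a solution that starts in $\mathcal D_k$.

As long as $V\le2^{k+1}$, (P3) gives $\dot q_i=-\Lambda\phi(q_i)$ whenever $|q_i|\ge\bar q_{k-1}$. Hence the bound $|q_i|\le\bar q_k$ persists, and $|q_i|\le\bar q_{k-1}$ holds from time $T_k$ on. By \eqref{eq:phi} and (P2), we may take $T_k=0$ for $k>0$, $T_0=\pi$, and $T_k=2^{1+k/2}$ for $k<0$.

Estimate \eqref{eq:decay} shows that $X$ cannot stay in $\Sigma_k$ for a time $\tau_k$, since $\log_2V$ would fall by more than $2$. It also shows that $\log_2V$ cannot rise from $k$ to $k+1$ during a shorter stay. So $V$ never reaches $2^{k+1}$. In addition,
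\begin{equation}\label{eq:bounds}
|c_i|\le\max\{|c_i(0)|,2m_k^2\},\qquad|q_i|\le\max\{|q_i(0)|,1\}.
\end{equation}
The solution therefore exists for all time. It meets $\mathcal D_{k-1}$ at some time in $[T_k,T_k+\tau_k]$.

Iterating, we find that $X=0$ and $q_1=q_2=0$ from time $\sum_{l\le k}(T_l+\tau_l)$ on. After that $\dot c_i=-\phi(c_i)$, so the clocks vanish within a further time $T(c_i)\le\pi$. As $k\to-\infty$, the quantities $2^{k+1}$, $\bar q_k$, $m_k$ and $\sum_{l\le k}(T_l+\tau_l)$ tend to zero. Together with the bound on $c_i$ in \eqref{eq:bounds}, this gives Lyapunov stability and continuity of the settling time at the origin.

All settling times are at most $T_*=\pi+\sum_{l\in\mathbb Z}(T_l+\tau_l)$, which is finite and depends only on $N$. To obtain the bound $T_{\max}$, put $\vartheta=T_{\max}/T_*$, apply the construction to the plant $(\vartheta A,\vartheta b,a)$, and divide the resulting $F$ by $\vartheta$.
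\end{proof}

\begin{remark}
No such bound on the order holds for linear controllers, even for asymptotic stability. For the plant $y^{(N)}=u$, a linear time-invariant controller of order $k$ gives a characteristic polynomial $s^Np(s)+q(s)$ with $\deg q\le k$. The coefficient of $s^{N-1}$ vanishes unless $k\ge N-1$.
\end{remark}

\subsection{Consensus with a bounded number of evaluations}

We now regard the linear agents as a plant driven by agent 1. Condition 1 below is the classical criterion for controllability from one leader \citep{Tanner2004}. Its genericity in the weights is also known \citep{Goldin2013}, and we include a short proof.

\begin{theorem}\label{th:one}
On a static connected undirected graph with positive weights, let agents $2,\dots,n$ run the standard protocol. The following statements are equivalent.
\begin{enumerate}
\item No eigenvector of $\Q$ has a zero first entry.
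\item Some protocol for agent 1 achieves finite-time consensus.
\item For every $T_{\max}>0$, some protocol of the form
\[
u_1=\xi_1,\qquad\dot\xi=F(e_1,\xi),\qquad\xi\in\R^5,
\]
computed with at most $160$ evaluations, achieves fixed-time consensus with settling times at most $T_{\max}$.
\end{enumerate}
On every connected undirected graph, these statements hold for Lebesgue-almost all positive weights.
\end{theorem}

\begin{proof}
Clearly 3 implies 2. Suppose that $\Q w=\mu w$ with $w\ne0$ and $w_1=0$. Then $\mu>0$ and $w\perp\one$, and $\frac{d}{dt}w^Tx=-\mu w^Tx$ whatever agent 1 does. So 2 implies 1.

Assume 1. Let $\eta=(x_j-x_1)_{j\ge2}$, and let $\Q_1$ be $\Q$ without its first row and column. Then
\[
\dot\eta=-\Q_1\eta-\one u_1,\qquad e_1=a^T\eta,\qquad a=(a_{1j})_{j\ge2}=\Q_1\one .
\]
If $\Q_1w=\mu w$ with $w\ne0$, then $\mu>0$ and $a^Tw=\mu\one^Tw$. This number is nonzero, since otherwise $(0,w)$ would be an eigenvector of $\Q$. By the Hautus test, the system is controllable and observable. Theorem~\ref{th:five} and Lemma~\ref{lem:count} with $p=5$ give 3.

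By the same test, statement 1 says that the controllability matrix of $\Q$ and the first coordinate vector is nonsingular. Its determinant is a polynomial in the weights. So it suffices to satisfy statement 1 with one choice of weights supported on a spanning tree.

Grow the tree from vertex 1, one leaf at a time. Suppose that statement 1 holds for the current tree, with $p$ vertices; its eigenvalues are then simple. Attach the next leaf with weight $\epsilon>0$. As $\epsilon\to0$, there are $p-1$ simple eigenvalues that tend to the old positive ones, and their eigenvectors tend to the old ones extended by zero. The other two eigenvalues are also simple, since the new tree is connected. Their eigenvectors are $\one$ and a vector orthogonal to $\one$, whose direction tends to that of $(1,\dots,1,-p)$. For small $\epsilon$, all first entries are therefore nonzero.
\end{proof}

Since the auxiliary states converge to zero, they can be stored as the relative states of five further agents.

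\begin{corollary}\label{cor:memoryless}
For every $n\ge7$ there is a digraph on $n$ agents, with in-degrees at most six, on which a protocol without auxiliary states achieves fixed-time consensus. All but five agents run the standard protocol with unit weights, and each of those five uses at most $100$ evaluations.
\end{corollary}

\begin{proof}
Let agents $2,\dots,n-5$ run the standard protocol of the path $1,2,\dots,n-5$. This path satisfies statement 1 of Theorem~\ref{th:one}, because an eigenvector that vanishes at an end vanishes everywhere by the three-term recurrence. Take the corresponding $F$, write $\xi_l=x_{n-5+l}-x_1$, and set
\[
u_1=x_{n-4}-x_1,\qquad u_{n-5+l}=\xi_1+F_l(x_2-x_1,\xi),\quad l=1,\dots,5 .
\]
Then $u_1=\xi_1$ and $\dot\xi=F(x_2-x_1,\xi)$, which is the closed loop of Theorem~\ref{th:one}. Agent 1 runs the standard protocol with one in-neighbor. Each of the last five agents listens to the other four and to agents 1 and 2. Lemma~\ref{lem:count} with $p=1$ gives the count.
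\end{proof}

\begin{remark}
Some knowledge of the topology is indispensable. On the complete graph with unit weights, two agents that run the standard protocol satisfy $\frac{d}{dt}(x_i-x_j)=-n(x_i-x_j)$, whatever the others do. A finite-time design that must work on every connected graph, as those of \citet{Gomez2020} are meant to, can thus leave at most one agent with the standard protocol.
\end{remark}

\section{Benchmark: Number of evaluations vs Network size}\label{sec:bench}

Table~\ref{tab:counts} compares the counts. It includes $n=25$ and $n=1000$, the extreme sizes in the experiments of \citet{Gomez2020}. The entries are proved upper bounds, and no simulation is involved.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|c|c|r|r|r|}
\hline
Protocol & Network & Nonlinear & Auxiliary & \multicolumn{3}{c|}{Evaluations for $n=$}\\
 & & agents & states & $25$ & $10^3$ & $10^6$\\
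\hline
Per edge, \eqref{eq:edge} & ring & $n$ & 0 & 50 & 2000 & $2\cdot10^6$\\
Per node, \eqref{eq:node} & connected & $n$ & 0 & 25 & 1000 & $10^6$\\
Theorem~\ref{th:sqrt} & complete, signed & $O(\sqrt n)$ & 0 & 9 & 63 & 1999\\
Theorem~\ref{th:one} & connected, generic weights & 1 & 5 & 160 & 160 & 160\\
Corollary~\ref{cor:memoryless} & designed digraph & 5 & 0 & 500 & 500 & 500\\
\hline
\end{tabular}
\caption{Evaluations that suffice for fixed-time consensus on a static network. The last two rows use nested evaluations of general continuous functions.}
\label{tab:counts}
\end{table}

The last two rows do not measure running time. Their functions depend on the network, come from a compactness argument, and may oscillate very rapidly. They show that the count of evaluations alone admits no lower bound that grows with $n$. The bounds on the numbers of nonlinear agents and auxiliary states do not use Kolmogorov's theorem and do not depend on the cost model. None of the new protocols is claimed to preserve the average of the initial states.

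\section{Conclusions and Future Work}\label{sec:concl}

One evaluation per node is optimal, up to a single node, for sign-preserving protocols \eqref{eq:node} on connected undirected graphs with positive weights. Fixed-time consensus itself requires much less when the network is static and known. Signed weights on the complete graph reduce the count to about $2\sqrt n$. For generic positive weights on any connected undirected graph, one agent with five auxiliary states reduces it to a constant, provided that general continuous functions may be nested.

The numbers five and 160 are not claimed to be optimal, and the least controller order that works for all plants \eqref{eq:plant} remains open. So does the least number of power functions needed in a protocol of the form \eqref{eq:node} with real weights. It would also be useful to know how many evaluations are needed when a prescribed level of measurement noise must be tolerated.

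\begin{thebibliography}{99}\small

\bibitem[Aldana-L\'opez et~al.(2019)]{Aldana2019}
Aldana-L\'opez, R., G\'omez-Guti\'errez, D., Defoort, M., S\'anchez-Torres, J.~D., \& Mu\~noz-V\'azquez, A.~J. (2019). A class of robust consensus algorithms with predefined-time convergence under switching topologies. \emph{International Journal of Robust and Nonlinear Control}, 29. arXiv:1812.07545.

\bibitem[Andrieu et~al.(2008)]{Andrieu2008}
Andrieu, V., Praly, L., \& Astolfi, A. (2008). Homogeneous approximation, recursive observer design, and output feedback. \emph{SIAM Journal on Control and Optimization}, 47(4).

\bibitem[Bhat and Bernstein(2000)]{Bhat2000}
Bhat, S.~P., \& Bernstein, D.~S. (2000). Finite-time stability of continuous autonomous systems. \emph{SIAM Journal on Control and Optimization}, 38(3).

\bibitem[Bhat and Bernstein(2005)]{Bhat2005}
Bhat, S.~P., \& Bernstein, D.~S. (2005). Geometric homogeneity with applications to finite-time stability. \emph{Mathematics of Control, Signals, and Systems}, 17(2).

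\bibitem[Chammas and Leondes(1979)]{Chammas1979}
Chammas, A.~B., \& Leondes, C.~T. (1979). On the finite time control of linear systems by piecewise constant output feedback. \emph{International Journal of Control}, 30(2).

\bibitem[Coron(1994)]{Coron1994}
Coron, J.-M. (1994). On the stabilization of controllable and observable systems by an output feedback law. \emph{Mathematics of Control, Signals, and Systems}, 7(3).

\bibitem[Cort\'es(2006)]{Cortes2006}
Cort\'es, J. (2006). Finite-time convergent gradient flows with applications to network consensus. \emph{Automatica}, 42(11).

\bibitem[Goldin and Raisch(2013)]{Goldin2013}
Goldin, D., \& Raisch, J. (2013). On the weight controllability of consensus algorithms. \emph{European Control Conference}.

\bibitem[G\'omez-Guti\'errez et~al.(2020)]{Gomez2020}
G\'omez-Guti\'errez, D., V\'azquez, C.~R., \v{C}elikovsk\'y, S., S\'anchez-Torres, J.~D., \& Ruiz-Le\'on, J. (2020). On finite-time and fixed-time consensus algorithms for dynamic networks switching among disconnected digraphs. \emph{International Journal of Control}, 93(9), 2120--2134. arXiv:1811.00111.

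\bibitem[Hendrickx et~al.(2014)]{Hendrickx2014}
Hendrickx, J.~M., Jungers, R.~M., Olshevsky, A., \& Vankeerberghen, G. (2014). Graph diameter, eigenvalues, and minimum-time consensus. \emph{Automatica}, 50(2). arXiv:1211.6324.

\bibitem[Kabamba(1987)]{Kabamba1987}
Kabamba, P.~T. (1987). Control of linear systems using generalized sampled-data hold functions. \emph{IEEE Transactions on Automatic Control}, 32(9).

\bibitem[Kolmogorov(1957)]{Kolmogorov1957}
Kolmogorov, A.~N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Doklady Akademii Nauk SSSR}, 114.

\bibitem[Lopez-Ramirez et~al.(2018)]{Lopez2018}
Lopez-Ramirez, F., Polyakov, A., Efimov, D., \& Perruquetti, W. (2018). Finite-time and fixed-time observer design: Implicit Lyapunov function approach. \emph{Automatica}, 87.

\bibitem[Olfati-Saber et~al.(2007)]{Olfati2007}
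Olfati-Saber, R., Fax, J.~A., \& Murray, R.~M. (2007). Consensus and cooperation in networked multi-agent systems. \emph{Proceedings of the IEEE}, 95(1).

\bibitem[Parsegov et~al.(2013)]{Parsegov2013}
Parsegov, S.~E., Polyakov, A.~E., \& Shcherbakov, P.~S. (2013). Fixed-time consensus algorithm for multi-agent systems with integrator dynamics. \emph{IFAC Workshop on Distributed Estimation and Control in Networked Systems}.

\bibitem[Paterson and Stockmeyer(1973)]{Paterson1973}
Paterson, M.~S., \& Stockmeyer, L.~J. (1973). On the number of nonscalar multiplications necessary to evaluate polynomials. \emph{SIAM Journal on Computing}, 2(1).

\bibitem[Polyakov(2012)]{Polyakov2012}
Polyakov, A. (2012). Nonlinear feedback design for fixed-time stabilization of linear control systems. \emph{IEEE Transactions on Automatic Control}, 57(8).

\bibitem[Polyakov et~al.(2015)]{Polyakov2015}
Polyakov, A., Efimov, D., \& Perruquetti, W. (2015). Finite-time and fixed-time stabilization: Implicit Lyapunov function approach. \emph{Automatica}, 51.

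\bibitem[Shinbrot(1957)]{Shinbrot1957}
Shinbrot, M. (1957). On the analysis of linear and nonlinear systems. \emph{Transactions of the ASME}, 79.

\bibitem[Sundaram and Hadjicostis(2007)]{Sundaram2007}
Sundaram, S., \& Hadjicostis, C.~N. (2007). Finite-time distributed consensus in graphs with time-invariant topologies. \emph{American Control Conference}.

\bibitem[Tanner(2004)]{Tanner2004}
Tanner, H.~G. (2004). On the controllability of nearest neighbor interconnections. \emph{IEEE Conference on Decision and Control}.

\bibitem[Wang and Xiao(2010)]{Wang2010}
Wang, L., \& Xiao, F. (2010). Finite-time consensus problems for networks of dynamic agents. \emph{IEEE Transactions on Automatic Control}, 55(4). arXiv:math/0701724.

\bibitem[Wei et~al.(2017)]{Wei2017}
Wei, J., Besselink, B., Wu, J., Sandberg, H., \& Johansson, K.~H. (2017). Finite-time consensus protocols for multi-dimensional multi-agent systems. arXiv:1705.02189.

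\bibitem[Zhang and Fridman(2026)]{Zhang2026}
Zhang, K.-K., \& Fridman, E. (2026). Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems. arXiv:2610.38417.

\bibitem[Zuo and Tie(2014)]{Zuo2014}
Zuo, Z., \& Tie, L. (2014). A new class of finite-time nonlinear consensus protocols for multi-agent systems. \emph{International Journal of Control}, 87(2).

\end{thebibliography}

\end{document}
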